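\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\core}{\operatorname{core}}
\newcommand{\Snap}[1]{\textup{$#1$-\textsc{Snapshot}}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}

\begin{document}

\title{Explaining Snapshots Without a Schedule:\\ One, Two and Three Agents at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Askalidis, Berry and Subramanian asked whether an observed set of adopters in an undirected network can arise from few seeds under threshold dynamics with deactivations. In their problem the observer knows that the agents respond either one at a time or all together. We study an observer who knows only that at most $q$ agents change their action at once. For a single seed and any fixed bound $\theta\ge 2$ on the thresholds, we determine the complexity for every $q$. The problem is solvable in polynomial time for $q=1$, as follows from their Clearing Lemma. We show that it is \NP-complete for $q=2$, and \PSPACE-complete for every $q\ge3$ and for unrestricted $q$. The last result holds for snapshots of two nodes, on graphs of bounded bandwidth with thresholds $1$ and $2$, and the shortest history of such a snapshot can be exponentially long. The gap between two and three comes from a potential function that no pair of simultaneous responses can increase. We also characterize the feasible snapshots on cliques for every $q$, and on all graphs with thresholds at most one when $q$ is unrestricted.
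\end{abstract}

\section{Introduction}\label{intro}

In the deterministic Linear Threshold Model, the agents of a network choose between an old and a new technology. An agent prefers the new one exactly when the number of her neighbors who use it reaches her threshold. When she reconsiders, she activates (adopts) or deactivates accordingly. This rule describes what an agent does when she moves, but it does not say when she moves.

Askalidis, Berry and Subramanian \cite{ABS} introduced an inverse problem for this model. In the \textsc{Snapshot} problem we are shown a set $S$ of active agents, and must decide whether some set of at most $k$ seeds can lead to exactly $S$. They considered sequential dynamics, where one agent responds at a time, and simultaneous dynamics, where everybody does. When deactivations are allowed, each of the two produces snapshots that the other cannot.

An observer who holds a single snapshot has seen nothing of the timing. The agents may have acted mostly one after another, with an occasional tie in which a few of them reacted to the same state of the network. We therefore ask: \emph{how hard is it to explain a snapshot when ties are possible, and how does the answer depend on the size of the ties?} In the \Snap{q} problem, an explanation may use any schedule in which at most $q$ agents change their action in a step. The case $q=1$ is the \textsc{Sequential Snapshot} problem of \cite{ABS}. The case $q=\infty$ admits both of their dynamics and every mixture of the two.

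As in \cite{ABS}, the case of a single seed receives most of our attention. For one seed, $n$ agents and thresholds at most a constant $\theta\ge2$, the answer is as follows (Theorems \ref{main} and \ref{long}).
\begin{center}
\begin{tabular}{lll}
\hline
Agents moving at once & Complexity & Shortest explanation\\
\hline
$q=1$ & polynomial time & at most $n$ steps\\
$q=2$ & \NP-complete & at most $(n+1)^{\theta+1}$ steps\\
$3\le q\le\infty$ & \PSPACE-complete & can need $2^{\Omega(n)}$ steps\\
\hline
\end{tabular}
\end{center}
The first row is a short deduction from the Clearing Lemma of \cite{ABS}. The other two are our contribution. Both hardness results use only the thresholds $1$ and $2$, and the last row holds on graphs of bounded bandwidth for snapshots of two nodes. We then identify two settings in which arbitrary ties are easy to handle for every budget: thresholds at most one, and cliques.

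One line of related work concerns the choice of seeds. It begins with influence maximization \cite{KKT} and the \textsc{Target Set} problem \cite{Chen}. Askalidis et al.\ proved that \textsc{Sequential Snapshot} is \NP-hard for $k=1$, using unbounded thresholds. Their problems lie in \NP, because sequential and simultaneous trajectories visit only polynomially many states, by the energy method of Goles, Fogelman-Souli\'e and Pellegrin \cite{GFP}. Our potential for $q=2$ is built from the same energy, measured relative to the part of the active set that can never deactivate.

A second line concerns update schedules. The closest result that we know is by Goles, Montealegre, Salo and T\"orm\"a \cite{GMST}. They show that predicting one node of an undirected majority network under a given block-sequential schedule is \PSPACE-complete, even with blocks of bounded size. R\'{\i}os-Wilson and Theyssier \cite{RT} prove universality results for other symmetric networks under given periodic schedules. In these works the reduction chooses both the initial state and the schedule. Ours chooses neither, so its gadgets must withstand every seed and every schedule. Moreover, with a free schedule it is easy to decide whether a given node can be activated, since deactivating never helps. Our hardness thus rests on the requirement, taken from \cite{ABS}, that the snapshot be matched exactly. Free sequential schedules were studied by Alon \cite{Alon}, who showed that a stable state can be reached with each node moving at most once. Ascone, Montealegre and R\'{\i}os-Wilson \cite{AMR} study asynchronous bootstrap percolation, where nodes never deactivate. On \emph{directed} graphs, \PSPACE-completeness is known for the convergence of simultaneous majority dynamics \cite{CLPT}, and exponentially long shortest trajectories are known for asynchronous monotone Boolean networks \cite{MRRS}. Finally, our \PSPACE-hardness proof starts from a problem of Wrochna \cite{Wrochna}, and follows his idea of laying gadgets along a word to bound the bandwidth.

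\section{Model}\label{model}

An instance is a tuple $(G,S,\vec t,k)$. Here $G=(V,E)$ is a simple undirected graph on $n$ nodes, $S\subseteq V$ is the \emph{snapshot}, each node $v$ has an integer \emph{threshold} $t_v\ge0$, and $k\ge1$ is the \emph{budget}. A \emph{configuration} is a set $A\subseteq V$ of active nodes. We write $d_A(v)=|N(v)\cap A|$, and use $A+v$ and $A-v$ for adding and removing one node.

A node $v$ is \emph{unhappy} in $A$ if its best response differs from its state. That is, either $v\notin A$ and $d_A(v)\ge t_v$, or $v\in A$ and $d_A(v)<t_v$. A configuration without unhappy nodes is an \emph{equilibrium}. There is a \emph{step} $A\to B$ if $A\triangle B$ is a nonempty set of nodes that are unhappy in $A$. The \emph{width} of the step is $|A\triangle B|$. A step of the form $A\to A-u+v$ is an \emph{exchange} from $u$ to $v$.

For $q\in\{1,2,\dots,\infty\}$, a \emph{$q$-explanation} of $S$ is a sequence $A_0\to A_1\to\dots\to A_T=S$ of $T\ge0$ steps, each of width at most $q$, with $|A_0|\le k$. The nodes of $A_0$ are the \emph{seeds}. They may deactivate like any other node. The \Snap{q} problem asks whether a $q$-explanation exists.

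\begin{example}\label{pathexample}
Let $G$ be the path $v_1v_2v_3v_4$ with all thresholds $1$, and let $k=1$ and $S=\{v_1,v_4\}$. Under sequential dynamics, or when the seed must stay active, every nonempty configuration is connected. Under simultaneous dynamics with deactivations, every configuration lies on one side of the bipartition. So $S$ is infeasible in all four variations of \cite{ABS}. It has the $3$-explanation $\{v_2\}\to\{v_1,v_3\}\to\{v_1,v_4\}$.
\end{example}

The \emph{bandwidth} of $G$ is the least $b$ such that the nodes can be numbered $1,\dots,n$ with adjacent nodes differing by at most $b$. Graphs of bounded bandwidth have bounded degree and bounded treewidth.

\section{Structural Results}\label{structural}

We first isolate the part of a configuration that no schedule can undo. We then show that steps of width two keep the remaining part small.

\subsection{The Core of a Configuration}

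A set $K$ is \emph{self-sustaining} if $d_K(v)\ge t_v$ for all $v\in K$. This is the threshold version of Morris's cohesive sets \cite{Morris}. A union of self-sustaining sets is self-sustaining, so each configuration $A$ has a largest self-sustaining subset, $\core(A)$. We call the nodes of $A\setminus\core(A)$ \emph{loose}. By maximality, a loose node $v$ has fewer than $t_v$ neighbors in $\core(A)$.

\begin{lemma}\label{corelemma}
If $A\to B$ is a step of any width, then $\core(A)\subseteq\core(B)$. In particular, two adjacent nodes of threshold $1$ that are active together stay active forever.
\end{lemma}
\begin{proof}
No node of $\core(A)$ is unhappy in $A$, so $\core(A)$ is a self-sustaining subset of $B$.
\end{proof}

\subsection{The Slack Lemma}

Let $e(A)$ be the number of edges inside $A$, and let $\Phi(A)=\sum_{v\in A}t_v-e(A)$. This is a form of the classical energy \cite{GFP}. For $v\notin A$ we have $\Phi(A+v)-\Phi(A)=t_v-d_A(v)$. Define the \emph{slack} of $A$ to be
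\[
\lambda(A)=\Phi(A)-\Phi(\core(A)).
\]

\begin{lemma}\label{slack}
Let $A$ be a configuration and $L$ its set of loose nodes.
\begin{enumerate}
\item[(i)] $|L|\le\lambda(A)\le\sum_{v\in L}t_v$.
\item[(ii)] If $A\to B$ has width at most $2$, then $\lambda(B)\le\lambda(A)$.
\item[(iii)] If in addition all thresholds are positive, $\core(A)=\emptyset$ and $\core(B)\neq\emptyset$, then $\lambda(B)\le\lambda(A)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
An unhappy node $u\in A$ is loose. Removing it leaves the core unchanged and lowers $\Phi$ by $t_u-d_A(u)\ge1$. Hence
\begin{equation}\label{off}
\lambda(A-u)\le\lambda(A)-1 .
\end{equation}
Such a node exists whenever $A\ne\core(A)$. Repeating the removal gives the lower bound in (i). The upper bound holds because $e(A)\ge e(\core(A))$.

Now take any $v\notin A$ and put $K=\core(A+v)$. If $v\notin K$, then $K=\core(A)$ and
\begin{equation}\label{onloose}
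\lambda(A+v)=\lambda(A)+t_v-d_A(v).
\end{equation}
If $v\in K$, then $\core(A)\subseteq K-v\subseteq A$, so $K-v$ and $A$ have the same core. Therefore
\begin{equation}\label{oncore}
\lambda(A+v)=\Phi(A)-\Phi(K-v)+d_{K-v}(v)-d_A(v)\le\lambda(A)-\lambda(K-v)\le\lambda(A).
\end{equation}

Two simultaneous activations can be carried out one after the other, and so can two simultaneous deactivations. It is thus enough to consider single moves and exchanges. A deactivation lowers $\lambda$ by \eqref{off}. An activation does not raise it, by \eqref{onloose} and \eqref{oncore}. For an exchange from $u$ to $v$, first remove $u$, which lowers $\lambda$ by at least one. Since $d_{A-u}(v)\ge t_v-1$, adding $v$ then raises $\lambda$ by at most one. This proves (ii).

For (iii), decompose the step in the same way and consider the addition that makes the core nonempty. Then \eqref{oncore} applies. The set $K-v$ is nonempty because $t_v\ge1$, and its core is empty, so $\lambda(K-v)\ge1$ by (i). This addition lowers $\lambda$ by at least one. The other part of the step, if there is one, is a legal activation or deactivation and does not raise $\lambda$.
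\end{proof}

Part (ii) fails for width three: the first step of Example \ref{pathexample} raises the slack from $1$ to $2$.

\begin{lemma}\label{short}
Suppose that all thresholds are at most $\theta$, where $\theta\ge1$. If $S$ has a $2$-explanation, then it has one with at most $(n+1)^{k\theta+1}$ steps. Moreover, \Snap{2} can be solved in time $2^{|S|}n^{O(k\theta)}$.
\end{lemma}
\begin{proof}
By Lemma \ref{slack}, every configuration of a $2$-explanation has at most $\lambda(A_0)\le k\theta$ loose nodes. There are at most $(n+1)^{k\theta}$ sets of at most that size. By Lemma \ref{corelemma} the cores form a chain of subsets of $S$, so at most $n+1$ different cores occur. A shortest explanation repeats no configuration, which gives the first claim. For the second, search the graph of all configurations whose core lies in $S$ and that have at most $k\theta$ loose nodes. Each has $O(n^2)$ successors.
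\end{proof}

\subsection{Thresholds at Most One}

When all thresholds are $1$, an exchange between independent sets is a move of the sliding-token game of Hearn and Demaine \cite{HD}. Wider steps also let a token split, and this removes every obstruction.

\begin{lemma}\label{ones}
If $G$ is connected and all thresholds are $1$, then every $S\subseteq V$ has an $\infty$-explanation from every single seed.
\end{lemma}
\begin{proof}
The empty set is reached by deactivating the seed, and any singleton by exchanges along a path. Let $I$ be an independent set with $|I|\ge2$. We use induction on $|I|$, and then on the least distance between two nodes of $I$. Take $u,v\in I$ at that distance, and let $w$ follow $u$ on a shortest path to $v$. The set $I'=(I\setminus N(w))+w$ is independent, and $I'\to I$ is a step. Either $|I'|<|I|$, or $I'=I-u+w$ contains the closer pair $w,v$. So $I$ is reachable. For a general $S$, first reach a set with one node from each component of $G[S]$, and then grow each component from that node.
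\end{proof}

\begin{lemma}\label{zeroone}
Suppose that all thresholds are $0$ or $1$, and let $V_0$ be the set of nodes of threshold $0$. Call a component of $G[S]$ \emph{bare} if it avoids $V_0$. Then $S$ has an $\infty$-explanation if and only if at most $k$ components of $G-V_0$ contain a bare component.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Keep $V_0$ inactive and build the bare components by Lemma \ref{ones}, with one seed in each relevant component of $G-V_0$. Then grow the rest of $S$ from $S\cap V_0$.

$(\Rightarrow)$ Let $C$ be a component of $G-V_0$ without a seed. An active path with an end in $V_0$ is self-sustaining, and so it stays active. By induction on time, every active node of $C$ lies on such a path. Hence $C$ contains no bare component.
\end{proof}

\section{Hardness}\label{hardness}

By Lemma \ref{zeroone}, \Snap{\infty} is easy when no threshold exceeds one. Our main theorem covers every larger bound.

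\begin{theorem}\label{main}
Fix $\theta\ge2$, and consider instances with $k=1$ and all thresholds at most $\theta$.
\begin{enumerate}
\item[(a)] \Snap{1} is solvable in polynomial time.
\item[(b)] \Snap{2} is \NP-complete.
\item[(c)] \Snap{q} is \PSPACE-complete for every $q$ with $3\le q\le\infty$.
\end{enumerate}
Both hardness results hold with all thresholds in $\{1,2\}$. In (c) we may also require that the bandwidth of $G$ is at most an absolute constant, and either that $|S|=2$ or that $S$ is an equilibrium with three nodes.
\end{theorem}

\begin{theorem}\label{long}
For infinitely many $n$ there is an instance on $n$ nodes, with bounded bandwidth, thresholds in $\{1,2\}$, $k=1$ and $|S|=2$, such that $S$ has a $3$-explanation, but every $\infty$-explanation of $S$ has $2^{\Omega(n)}$ steps and has its seed at distance $\Omega(n)$ from $S$.
\end{theorem}

For comparison, under sequential dynamics a single seed can always be found within distance one of a feasible snapshot \cite[Lemma 4]{ABS}. Note also that a snapshot with one node is its own seed set, and that for $|S|=2$ the problem in (b) is polynomial by Lemma \ref{short}.

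Membership in \NP\ in (b) follows from Lemma \ref{short}. In (c), an explanation can be guessed one configuration at a time, so the problem is in \PSPACE\ by Savitch's theorem \cite{Savitch}. Lemmas \ref{widthone} and \ref{widthtwo} complete (a) and (b). Lemmas \ref{words}, \ref{nets} and \ref{simulation} give (c) and Theorem \ref{long}.

\subsection{One Agent at a Time}

In our notation, the Clearing Lemma \cite[Lemma 5]{ABS} reads as follows. If $S$ has a $1$-explanation from $\{u_0\}$, then it has one from $\{u_0\}$ in which only nodes of $S\cup\{u_0\}$ move and no node other than $u_0$ deactivates.

\begin{lemma}\label{widthone}
For $k=1$ and thresholds at most $\theta$, \Snap{1} is solvable in time $n^{\theta+O(1)}$, and every feasible snapshot has a $1$-explanation with at most $n$ steps.
\end{lemma}
\begin{proof}
We may assume $S\neq\emptyset$. An explanation from the empty set passes through a singleton, so it suffices to try each seed $u_0$. Take an explanation as in the Clearing Lemma. If $u_0\in S$, we may keep $u_0$ active throughout, and greedily activating nodes of $S$ decides the question.

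Let $u_0\notin S$. If $u_0$ were ever reactivated it would stay active, since no other node deactivates. So $u_0$ moves exactly once, and at that time its active neighbors form a set $U\subseteq S$ with $|U|<t_{u_0}$. For each candidate $U$, greedily activate nodes of $(S\setminus N(u_0))\cup U$, then deactivate $u_0$, and then greedily activate nodes of $S$. All these moves are legal. For the correct $U$, each greedy phase ends with a superset of the set reached in the corresponding phase of the explanation. Hence the procedure ends with $S$, after $|S|+1\le n$ steps.
\end{proof}

\subsection{Two Agents at a Time}

A seed of threshold $2$ has two units of slack. In the next reduction one unit is spent on starting a core. The other becomes a token that must cross a sequence of doors, which the growing core opens and closes.

\begin{lemma}\label{widthtwo}
\Snap{2} is \NP-hard for $k=1$ and thresholds in $\{1,2\}$.
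\end{lemma}
\begin{proof}
Take a 3-CNF formula with $\nu\ge1$ variables and $\mu\ge1$ clauses. The graph has the following parts.
\begin{itemize}
\item A triangle $s,y,y'$, a path $s,r,p,p_0$, and a node $r'$ adjacent to $r$. The node $s$ has threshold $2$ and the other six have threshold $1$. Call this set of seven nodes $W$.
\item For each of the $2\nu$ literals, a node of threshold $2$ adjacent to $r$ and $r'$.
\item Further nodes $p_1,\dots,p_{\nu+\mu}$ of threshold $1$. We write $z=p_{\nu+\mu}$.
\item For both literals $\ell$ of the $i$-th variable, a \emph{variable door} of threshold $2$, adjacent to $p_{i-1}$, $p_i$ and $\ell$.
\item For each literal $\ell$ of the $j$-th clause, a \emph{clause door} of threshold $1$, adjacent to $p_{\nu+j-1}$, $p_{\nu+j}$ and $\neg\ell$.
\end{itemize}
The snapshot $S$ consists of $s,y,y',r,r',z$ and all the literals. Its core is $S-z$. We claim that the formula is satisfiable if and only if $S$ has a $2$-explanation.

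$(\Rightarrow)$ Begin with
\[
\{s\}\to\{s,r\}\to\{y,r\}\to\{y,p\}\to\{y,p_0\}.
\]
Activate $y',s,r,r'$ and the true literals, one at a time. Now move from $p_0$ to $z$ by exchanges, always using a door of a true literal. When the literals are counted, every node $v$ on this route has exactly $t_v-1$ active neighbors off the route. So it can be entered and left by exchanges. Finally, activate the false literals.

$(\Leftarrow)$ Each node $v$ of the triangle has fewer than $t_v$ neighbors outside the triangle, so the seed is one of $s,y,y'$. The slack is at most $2$ at the start and equals $1$ at the end. Let $j_0$ be the first time at which the core is nonempty; then $j_0\ge1$. By Lemma \ref{slack}, from time $j_0$ on the slack is exactly $1$, and so there is exactly one loose node. Call it the \emph{token}.

The literals are the only nodes $v\notin W$ with $t_v$ neighbors in $W$. So before any node outside $W$ is active, $r$ and $r'$ must have been active together, and they belong to the core from then on. It follows that $A_{j_0}\subseteq W$ and that an active literal is never loose.

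Suppose that in a step $A\to B$ the token changes from $u$ to $v\neq u$. Then $v\notin\core(A)$ by Lemma \ref{corelemma}, so $v$ activates in this step. It has at least $t_v$ neighbors in $A=\core(A)+u$, and fewer than $t_v$ in $\core(B)\supseteq\core(A)$. Hence $v$ is adjacent to $u$ and has exactly $t_v-1$ neighbors in $\core(B)$. No $p_i$ is ever in the core, since none is in $\core(S)$. So when the token enters the variable door of $\ell$, the literal $\ell$ is in the core. When it enters a clause door of $\ell$, the literal $\neg\ell$ is not in the core.

The token walks from $W$ to $z$ and avoids the literals. Before its first visit to $p_\nu$ it enters a door of each variable. At that visit the core therefore contains a literal of each variable. Choose one for each variable and make it true. Afterwards the token enters a door of each clause. If this is the door of $\ell$, then $\neg\ell$ is not in the core and never was. So $\neg\ell$ was not chosen, and $\ell$ is true.
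\end{proof}

\subsection{Three Agents at a Time: From Words to One Token}

A \emph{word instance} over an alphabet $\Sigma$ consists of two words $w,w'\in\Sigma^m$ with $m\ge3$, and a set of \emph{rules} $(i;a,b,c;b')$ with $1<i<m$ and $b\ne b'$. Such a rule allows letter $i$ to be changed to $b'$ when letters $i-1,i,i+1$ are $a,b,c$. The instance is \emph{solvable} if the rules can transform $w$ into $w'$.

\begin{lemma}\label{words}
There is a fixed alphabet over which solvability is \PSPACE-hard. Over five letters there is, for each $m\ge3$, a solvable instance that needs at least $2^{m-3}$ rule applications.
\end{lemma}
\begin{proof}
Wrochna \cite[Theorem 3 of the arXiv version]{Wrochna} proved that there is a fixed digraph $H$ for which the following problem is \PSPACE-complete: given two walks in $H$ of equal length, can one be turned into the other by changing one vertex at a time, so that every intermediate sequence is a walk? Add a new letter $\#$ at both ends of each walk. Whether a change is allowed depends only on the new letter and its two neighbors, so this is a word instance.

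For the second claim we use a counter in the style of the Chinese rings puzzle. Let $w=\#0^{m-2}\#$ and $w'=\#0^{m-3}3\#$. Letter $2$ may move freely along the path $0,1,2,3$. For $2<i<m$, letter $i$ may make the moves $0\leftrightarrow1$ and $2\leftrightarrow3$ when letter $i-1$ is $0$, and the move $1\leftrightarrow2$ when letter $i-1$ is $3$. All moves are reversible. By induction on $i$, letters $2,\dots,i$ can be taken from $0\cdots00$ to $0\cdots03$ and back, so the instance is solvable. During each passage of letter $i>2$ between $0$ and $3$, letter $i-1$ takes the values $0,3,0$ in this order, and so makes two passages. Hence letter $2$ makes at least $2^{m-3}$ passages.
\end{proof}

We cannot hand the word $w$ to the network, since there is only one seed, and we cannot prevent an explanation from erasing parts of the word. We deal with both difficulties in an intermediate game, a lossy variant of Petri nets with inhibitor arcs.

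A \emph{guarded net} has a finite set of \emph{places} and a finite set of \emph{transitions}. A transition $\tau$ has a source $x_\tau$, a target $y_\tau\ne x_\tau$, and a \emph{guard} $Z_\tau$, which is a set of places not containing $x_\tau$. A \emph{marking} is a set $M$ of places. The transition $\tau$ is \emph{enabled} if $x_\tau\in M$ and $Z_\tau\cap M=\emptyset$. A move either \emph{fires} an enabled transition, which adds $y_\tau$ to $M$, or deletes any place from $M$. Some places are \emph{outputs}; these are not sources and lie in no guard. A \emph{winning play} is a sequence of moves that starts with at most one marked place and marks every output at some time.

Given a word instance, we build a net with places $s_i$, $f_i$, $o_i$ and $(i,a)$, for $1\le i\le m$ and $a\in\Sigma$. The outputs are $o_1,\dots,o_m$. Put $L_i=\{(i,a):a\in\Sigma\}$. The transitions are listed below. There is one of type (T3) for each rule $(i;a,b,c;b')$, and places with an index outside $1,\dots,m$ are omitted from guards.
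\begin{center}
\begin{tabular}{lll}
\hline
 & Transition & Guard\\
\hline
(T1) & $s_i\to s_{i+1}$ \ $(i<m)$ & $\{s_{i-1}\}$\\
(T2) & $s_i\to(i,w_i)$ & $\{s_{i-1}\}$\\
(T3) & $(i,b)\to(i,b')$ & $\bigl(\{s_i,s_{i+1},f_{i-1},f_{i+1}\}\cup L_{i-1}\cup L_{i+1}\bigr)\setminus\{(i-1,a),(i+1,c)\}$\\
(T4) & $(i,w'_i)\to f_i$ & $\emptyset$\\
(T5) & $f_i\to o_i$ & $\{s_i,s_{i+1}\}\cup L_{i-1}\cup L_{i+1}$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{nets}
If the word instance is solvable, then some play leads from $\{s_1\}$ to $\{o_1,\dots,o_m\}$. Conversely, every winning play starts from $\{s_1\}$, and if it has $F$ firings, then the instance is solvable with at most $F$ rule applications.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ For $i=1,\dots,m$, fire the transitions with source $s_i$ and delete $s_i$. The marking now spells $w$. Follow the rules with (T3), then fire all transitions (T4), and then all transitions (T5), deleting the source after each firing.

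$(\Leftarrow)$ Outputs do not affect which transitions are enabled, so we may assume that they are never deleted. Put pebble $i$ on $o_i$ at the end of the play, and trace it backwards. If its place was marked before a move, the pebble stays there. Otherwise that move fired a transition into the place, and the pebble goes back to the source. Read forwards, each pebble is always on a marked place and moves only along enabled transitions.

All pebbles start on the one place that is initially marked. This is $s_1$, since from no other place do transitions lead to both $o_1$ and $o_2$. So pebble $i$ visits $s_1,\dots,s_i$, then moves within $L_i$ from $(i,w_i)$ to $(i,w'_i)$, and then visits $f_i$ and $o_i$.

We claim that once some pebble has left $s_i$, no pebble is on $s_1,\dots,s_{i-1}$. This is trivial for $i=1$. A pebble that leaves $s_i$ with $i>1$ has left $s_{i-1}$ earlier, so by induction there is no pebble on $s_1,\dots,s_{i-2}$. The guard excludes $s_{i-1}$, and pebbles never return to these places. This proves the claim.

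By the claim and the guards, when pebble $i$ uses (T3) or (T5) there is no pebble on $s_1,\dots,s_{i+1}$. So at that time pebbles $i-1$ and $i+1$, where they exist, have already used (T2). If the transition is (T5), its guard shows that they have also used (T4), and they never use (T3) again. Consequently, when a pebble $i$ uses (T3), neither of the pebbles $i\pm1$ has reached its output. The guard of (T3) then leaves only the places $(i-1,a)$ and $(i+1,c)$ for them.

Read a word from the pebbles. Letter $i$ is $w_i$ before pebble $i$ enters $L_i$, it is $a$ while the pebble is on $(i,a)$, and it is $w'_i$ afterwards. This word starts as $w$ and ends as $w'$. It changes only when a transition (T3) fires, and then by one application of the corresponding rule.
\end{proof}

\subsection{Three Agents at a Time: The Network}

A guard asks that certain places be empty, whereas active neighbors can only help a node to activate. We obtain guards from ties. A node $h$ of threshold $1$ can deactivate only when all its neighbors are inactive, yet in that same step it still counts as active for them. A neighbor of $h$ can therefore activate with the help of $h$ just as $h$ disappears, and this certifies that the whole neighborhood of $h$ was inactive. The construction ensures that nothing lasting can be gained from $h$ without passing this test.

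We build a graph $G$ from the net above in four parts; see Figure \ref{gadget}.

\paragraph{Track nodes (threshold 2).} Each place is a node. For each transition $\tau$, add four nodes that form a path $x_\tau,a'_\tau,a_\tau,b_\tau,b'_\tau,y_\tau$. Add three more nodes that form a cycle $u_0,u_1,s_1,u_2$. These nodes and edges make up the \emph{track}. The nodes $a_\tau$ and $b_\tau$ are \emph{border} nodes, and all other track nodes are \emph{inner}.

The \emph{region} $R(x)$ of a place $x$ consists of $x$, the nodes $a'_\tau,a_\tau$ with $x_\tau=x$, and the nodes $b_\tau,b'_\tau$ with $y_\tau=x$. We also put $u_0,u_1,u_2$ in $R(s_1)$. The regions partition the track nodes, and the only track edges between regions are the edges $a_\tau b_\tau$.

\paragraph{Keys (threshold 1).} A key $h$ is adjacent to a set $D(h)$ of track nodes, called its \emph{domain}. There are two kinds.
\begin{itemize}
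\item The \emph{inner keys} are a key $h_*$ with domain $\{u_0,u_1,u_2\}$, and a key $h_v$ with domain $\{v\}$ for every other inner node $v$.
\item Each transition $\tau$ has two \emph{border keys}, $g_\tau$ and $h_\tau$. The domain of $g_\tau$ is $\{a_\tau,b_\tau\}$. To obtain $D(h_\tau)$, take the regions $R(z)$ for all $z\in Z_\tau$, add both $a_\sigma$ and $b_\sigma$ for each transition $\sigma$ with source or target in $Z_\tau$, and finally add $b_\tau$ and remove $a_\tau$.
\end{itemize}
Since $x_\tau\notin Z_\tau$, we have $R(z)\subseteq D(h_\tau)$ for all $z\in Z_\tau$. Two distinct keys are adjacent whenever their domains are at distance at most $2$ in the track.

\paragraph{The bus (threshold 1).} Each key $h$ has its own neighbor $\bar h$. These \emph{bus nodes} are joined into a path, in an order that we choose at the end of the section.

\paragraph{Collectors (threshold 2).} Write $c_1$ for the track node $o_1$. For $2\le i\le m$, add a \emph{collector} $c_i$ adjacent to $c_{i-1}$ and $o_i$. Add a last collector $c_*$ adjacent to $c_{m-1}$ and $c_m$. The two snapshots are
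\[
S=\{c_{m-1},c_m\}\qquad\text{and}\qquad S'=\{c_{m-1},c_m,c_*\}.
\]
The set $S'$ is an equilibrium. It is a triangle, and each outside neighbor has threshold $2$ and only one neighbor in $S'$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[tr/.style={draw,circle,fill=black,inner sep=1.5pt},
 ky/.style={draw,rectangle,fill=white,inner sep=2.6pt}]
\node[tr,label=below:$x_\tau$] (x) at (0,0) {};
\node[tr,label=below:$a'_\tau$] (ap) at (1.7,0) {};
\node[tr,label=below:$a_\tau$] (a) at (3.4,0) {};
\node[tr,label=below left:$b_\tau$] (b) at (5.4,0) {};
\node[tr,label=below:$b'_\tau$] (bp) at (7.1,0) {};
\node[tr,label=below:$y_\tau$] (y) at (8.8,0) {};
\draw[thick] (x)--(ap)--(a)--(b)--(bp)--(y);
\node[ky,label=above:$h_{x_\tau}$] (hx) at (0,1.1) {};
\node[ky,label=above:$h_{a'_\tau}$] (ha) at (1.7,1.1) {};
\node[ky,label=above:$g_\tau$] (g) at (4.4,1.1) {};
\node[ky,label=above:$h_{b'_\tau}$] (hb) at (7.1,1.1) {};
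\node[ky,label=above:$h_{y_\tau}$] (hy) at (8.8,1.1) {};
\node[ky,label=left:$h_\tau$] (h) at (5.4,-1.4) {};
\node[draw,dashed,rounded corners] (Z) at (8.2,-1.4) {$R(z)$, $z\in Z_\tau$};
\draw (hx)--(x) (ha)--(ap) (g)--(a) (g)--(b) (hb)--(bp) (hy)--(y) (h)--(b);
\draw[double] (h)--(Z);
\end{tikzpicture}
\caption{The path of a transition $\tau$. Discs have threshold $2$ and squares have threshold $1$. The bus, the edges between keys, and the other edges that involve further transitions are omitted.}
\label{gadget}
\end{figure}

The domains were chosen to have the following two properties.

\begin{property}\label{separate}
If $D(h)$ contains exactly one of $a_\tau$ and $b_\tau$, then $h=h_\tau$ and that node is $b_\tau$.
\end{property}
\begin{proof}
The domain of an inner key contains no border node. The domain of a border key other than $h_\tau$ contains both nodes or neither, by its definition.
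\end{proof}

\begin{property}\label{noleak}
Let $h$ be a border key and $v\in R(x)\setminus D(h)$. Then all track neighbors of $v$, except at most one, lie in $R(x)\setminus D(h)$.
\end{property}
\begin{proof}
Every track node has at most one neighbor that is a border node. Let $u$ be an inner track neighbor of $v$. Then $u\in R(x)$. If the domain of a border key contains an inner node, it contains the whole region of that node. As $v\notin D(h)$, we get $u\notin D(h)$.
\end{proof}

\begin{lemma}\label{simulation}
Let $k=1$. If some play leads from $\{s_1\}$ to $\{o_1,\dots,o_m\}$, then $S$ and $S'$ have $3$-explanations. Conversely, if $S$ or $S'$ has an $\infty$-explanation with $T$ steps, then its seed lies in $R(s_1)$, and there is a winning play in which each transition fires at most $T$ times.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ We represent a marking $M$ by the configuration that consists of $M$ and one bus node. The initial marking is reached by
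\[
\{u_0\}\to\{u_0,h_*\}\to\{u_1,u_2,h_*\}\to\{s_1,h_*\}\to\{s_1,\bar h_*\}.
\]

Suppose that the active nodes are one bus node and some track nodes, none of them in $D(h)$. Let $u$ be an active track neighbor of a node $v\in D(h)$. We can \emph{advance from $u$ to $v$ with $h$} as follows.
\begin{enumerate}
\item Move the active bus node to $\bar h$ by exchanges along the bus.
\item In one step, deactivate $\bar h$, and activate $h$ and a bus neighbor of $\bar h$.
\item Now $h$ has no active neighbor, and $v$ has the active neighbors $u$ and $h$. In one step, deactivate $h$ and activate $v$. If $u$ has at most one active neighbor, we may also deactivate $u$ in this step.
\end{enumerate}
All these steps have width at most three.

To fire an enabled transition $\tau$ with $y_\tau\notin M$, advance along its path with the keys $h_{a'_\tau}$, $g_\tau$, $h_\tau$, $h_{b'_\tau}$ and $h_{y_\tau}$. Keep $x_\tau$ active in the first advance, and deactivate the node left behind in each of the other four. That node has no active neighbor, except that $a'_\tau$ has $x_\tau$. Before the third advance the active track nodes are $M+a_\tau$. This set avoids $D(h_\tau)$, because the only places in $D(h_\tau)$ are those of $Z_\tau$. The other four domains consist of nodes further along the path, which are inactive. To delete a place, simply deactivate it; it has no active neighbor.

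When the marking is $\{o_1,\dots,o_m\}$, deactivate the bus node. For $i=2,\dots,m-1$, activate $c_i$ and deactivate $c_{i-1}$ and $o_i$ in one step. An exchange from $o_m$ to $c_m$ gives $S$, and activating $c_*$ gives $S'$.

\medskip
$(\Leftarrow)$ Let $A_0\to\dots\to A_T$ be an explanation of $S$ or $S'$, with steps of any width. Since $A_T$ contains no key, Lemma \ref{corelemma} shows that \emph{adjacent keys are never active together}.

The seed is not a collector. All neighbors of a collector have threshold $2$, so such a seed could activate nothing. For $2\le i\le m$, the only member of $\{c_i,\dots,c_m,c_*\}$ with two neighbors outside this set is $c_i$. So $c_i$ is the first member to activate, and just before it does, both $c_{i-1}$ and $o_i$ are active. This has two consequences: every output is active at some time, and a collector adjacent to an output can be active only after that output has been active.

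Call an active track node \emph{firm} if it lies in the domain of no active border key. Define $M_j$ to be the set of places whose region contains a firm node of $A_j$, together with the outputs in $M_{j-1}$ if $j\ge1$. Then $|M_0|\le1$. An output lies in the domain of no border key, so it is firm whenever it is active. Hence $M_T$ contains all outputs. It remains to show that legal moves lead from $M_j$ to $M_{j+1}$.

Write $A=A_j$ and $B=A_{j+1}$. Say that $\tau$ \emph{occurs} in this step if $a_\tau$ is firm in $A$ and $h_\tau\in A\setminus B$.

\smallskip
\noindent\emph{Claim. If $v\in R(x)$ is firm in $B$, then $x\in M_j$, or $x=y_\tau$ for a transition $\tau$ that occurs.}
\smallskip

Suppose first that $v\in A$. A key in $A$ whose domain contains $v$ has an active neighbor, so it is still active in $B$. Hence $v$ is firm in $A$, and $x\in M_j$.

Now suppose that $v\notin A$, so that $v$ has two neighbors in $A$. If one of them is a collector, then $v=x$ is an output that has been active before, and $x\in M_j$. Otherwise the active neighbors of $v$ are track nodes and keys. Call a key \emph{near} if its domain contains $v$ or a track neighbor of $v$. The near keys are pairwise adjacent, so at most one of them is in $A$. In particular, $v$ has an active track neighbor. There are three cases.
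\begin{enumerate}
\item \emph{No near border key is in $A$.} Then all active track neighbors of $v$ are firm in $A$. If $v$ is inner, they lie in $R(x)$. If $v$ is a border node, it has no active key as a neighbor. So both its track neighbors are active, and one of them lies in $R(x)$. Either way $x\in M_j$.
\item \emph{A near border key $h$ is in $A$, and $v\notin D(h)$.} Then $v$ has no active key as a neighbor, so it has two active track neighbors. By Property \ref{noleak}, one of them lies in $R(x)\setminus D(h)$. It is firm in $A$, since $h$ is the only active near key. So $x\in M_j$.
\item \emph{A near border key $h$ is in $A$, and $v\in D(h)$.} As $v$ is firm in $B$, the key $h$ deactivates in this step. Thus $D(h)\cap A=\emptyset$, and an active track neighbor $u$ of $v$ is firm in $A$. If $u\in R(x)$, then $x\in M_j$. Otherwise $\{u,v\}=\{a_\tau,b_\tau\}$ for some $\tau$. By Property \ref{separate}, $h=h_\tau$, $v=b_\tau$ and $u=a_\tau$. So $\tau$ occurs and $x=y_\tau$.
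\end{enumerate}
This proves the claim.

A transition $\tau$ that occurs is enabled in $M_j$. Indeed, $x_\tau\in M_j$ because $a_\tau$ is firm. Since $h_\tau$ deactivates, no region $R(z)$ with $z\in Z_\tau$ meets $A$, and guards contain no outputs. Furthermore, if two different transitions $\sigma$ and $\tau$ occur, then $y_\sigma\notin Z_\tau$. Otherwise $b_\sigma$ would lie in $D(h_\sigma)\cap D(h_\tau)$, and two adjacent keys would be active. So the transitions that occur can be fired one after another, starting from $M_j$. By the claim, the resulting marking contains $M_{j+1}$, and we delete the surplus.

This gives a winning play in which each transition fires at most once per step. By Lemma \ref{nets} we have $M_0=\{s_1\}$, so the seed lies in $R(s_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c) and Theorem \ref{long}]
Fix the alphabet. The graph $G$ is built from a word instance in polynomial time. By Lemmas \ref{nets} and \ref{simulation}, if the instance is solvable then $S$ and $S'$ have $3$-explanations, and otherwise neither has an $\infty$-explanation. With Lemma \ref{words}, this proves \PSPACE-hardness for all $q\ge3$ at once.

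To bound the bandwidth, we give each node a \emph{level}. The places $s_i,f_i,o_i,(i,a)$ and the collector $c_i$ have level $i$, the nodes $u_0,u_1,u_2$ have level $1$, and $c_*$ has level $m$. The four path nodes and the two border keys of $\tau$ have the level of $x_\tau$. An inner key has the level of its domain, and $\bar h$ has the level of $h$. Order the bus by level.

There are at most $|\Sigma|^4$ rules per position, so each level has $O(1)$ nodes and $n=\Theta(m)$. The target and the guard of a transition are within one level of its source. Hence track edges change the level by at most $1$, the domain of a key is within two levels of the key, and adjacent keys differ by at most six levels. Every level contains a key, so bus edges change the level by at most $1$, and so do the edges at collectors. Numbering the nodes by level gives bandwidth $O(1)$.

For Theorem \ref{long}, apply the construction to the counter of Lemma \ref{words}. The net has $O(m)$ transitions, so an explanation with $T$ steps yields a solution with $O(mT)$ rule applications. Thus $T=\Omega(2^m/m)=2^{\Omega(n)}$. The seed lies in $R(s_1)$, at level $1$, while $S$ lies at levels $m-1$ and $m$. Their distance is therefore $\Omega(n)$.
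\end{proof}

\section{The \Snap{q} Problem on Cliques}\label{clique}

Askalidis et al.\ observed that under monotone sequential dynamics on a clique it is optimal to seed the nodes of $S$ with the highest thresholds. We show that neither deactivations nor ties of any size can improve on this choice.

\begin{theorem}\label{cliquetheorem}
Let $G$ be a clique, let $1\le q\le\infty$, and let the thresholds and the budget $k$ be arbitrary. Then $S$ has a $q$-explanation if and only if
\[
|\{v\in S: t_v\le c\}|>c-k\qquad\text{for every integer $c$ with } k\le c<|S|.
\]
In particular, the answer does not depend on $q$ and can be computed in polynomial time.
\end{theorem}
\begin{proof}
$(\Leftarrow)$ If $|S|\le k$, seed all of $S$. Otherwise seed $k$ nodes of $S$ with the highest thresholds, and activate the others in nondecreasing order of threshold. The $j$-th of them has $k+j-1$ active neighbors. The condition for $c=k+j-1$ says that this is enough.

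$(\Rightarrow)$ Fix $c$ with $k\le c<|S|$. Call a node \emph{low} if its threshold is at most $c$, and \emph{high} otherwise. We claim that every configuration $A$ of an explanation satisfies two conditions: if $|A|\le c$ then $A$ has at most $k$ high nodes, and if $|A|>c$ then $A$ has more than $c-k$ low nodes.

This holds for the seed set. Consider a step $A\to B$. If $|A|\le c$, no high node can activate. So $B$ has at most $k$ high nodes, and if $|B|>c$ it has more than $c-k$ low ones. If $|A|>c$, every active node has at least $c$ active neighbors, and no low node can deactivate. So $B$ has more than $c-k$ low nodes, and if $|B|\le c$ it has fewer than $k$ high ones. The claim follows, and for $A=S$ it is the required inequality.
\end{proof}

\section{Conclusions and Open Problems}\label{conclusions}

For one seed and thresholds bounded by a constant $\theta\ge2$, the difficulty of explaining a snapshot is governed by the number of agents who may move together. With one, the history can be confined to the seed and the snapshot. With two, a bounded number of loose nodes can travel through the network, and finding their route is \NP-complete. With three, loose nodes can multiply, and two observed adopters can record the outcome of an exponentially long computation.

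Several questions remain. The keys in our construction form many triangles, and we do not know the complexity of \Snap{\infty} on trees, planar graphs or bipartite graphs. Lemma \ref{ones} uses steps of unbounded width, which leaves open the complexity of \Snap{q} for finite $q\ge3$ when all thresholds are $1$. Finally, our \NP-hardness proof for $q=2$ uses graphs of unbounded treewidth. Is \Snap{2} solvable in polynomial time when the budget, the thresholds and the treewidth are all bounded?

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon. Asynchronous threshold networks. \emph{Graphs and Combinatorics}, 1:305--310, 1985.

\bibitem{AMR} R. Ascone, P. Montealegre, and M. R\'{\i}os-Wilson. Is probability harder than possibility? Complexity dichotomies in bootstrap percolation. arXiv:2612.02322, 2026.

\bibitem{ABS} G. Askalidis, R. A. Berry, and V. G. Subramanian. Explaining snapshots of network diffusions: Structural and hardness results. arXiv:1402.6273, 2014.

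\bibitem{Chen} N. Chen. On the approximability of influence in social networks. \emph{SIAM Journal on Discrete Mathematics}, 23(3):1400--1415, 2009.

\bibitem{CLPT} D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. In \emph{Proceedings of AAAI}, 2020.

\bibitem{GFP} E. Goles, F. Fogelman-Souli\'e, and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. \emph{Discrete Applied Mathematics}, 12(3):261--277, 1985.

\bibitem{GMST} E. Goles, P. Montealegre, V. Salo, and I. T\"orm\"a. PSPACE-completeness of majority automata networks. \emph{Theoretical Computer Science}, 609:118--128, 2016. arXiv:1501.03992.

\bibitem{HD} R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. \emph{Theoretical Computer Science}, 343:72--96, 2005.

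\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, pages 137--146, 2003.

\bibitem{MRRS} T. Melliti, D. Regnault, A. Richard, and S. Sen\'e. Asynchronous simulation of Boolean networks by monotone Boolean networks. In \emph{Proceedings of ACRI}, 2016.

\bibitem{Morris} S. Morris. Contagion. \emph{Review of Economic Studies}, 67(1):57--78, 2000.

\bibitem{RT} M. R\'{\i}os-Wilson and G. Theyssier. On symmetry versus asynchronism: at the edge of universality in automata networks. arXiv:2105.08356, 2021.

\bibitem{Savitch} W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{Wrochna} M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. \emph{Journal of Computer and System Sciences}, 93:1--10, 2018. arXiv:1405.0847.

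\end{thebibliography}
\end{document}
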